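# More Cohorts or Larger Cohorts? Sharp Limits on Pooling Immature Weibull Cohorts That Differ in Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A young cohort shows only its earliest events, so its event rate at a later horizon must be extrapolated. Yin et al. (2026) show that an unknown speed multiplies the asymptotic variance of this extrapolation by a factor $I$, equal to 58 in their example. We ask whether the extra data can come from further cohorts that share the horizon rate but have speeds of their own. We assume Weibull timing of known shape $\gamma$, exact event ages, and $N$ independent cohorts followed to an age $A$ below the horizon $H$. Put $h=(H/A)^\gamma$.

With $n$ units per cohort, root-$N$ estimation is possible if and only if $n>h$. Above this threshold, an explicit estimator achieves it without estimating any speed. If $n<h$ and speeds are unbounded above, the minimax rate is polynomially slower, with an exponent of order $1/\log h$ for fixed $n\ge2$ and large $h$.

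For Poisson cohorts with $D\ge1$ expected events so far, we find the exponential order of the best inflation factor. Here $N\to\infty$ first, and then $h\to\infty$ with a fixed share of eventual events before the horizon. The factor stays of order $I$ exactly when $D$ is at least of order $I$. For $h\ll D\ll h^2$ it equals $D\exp\{(1+o(1))\,3h^2/(2D)\}$. In the example, with one expected event per cohort, the asymptotic factor rises from 58 to more than 17,000, however narrow the interval of possible speeds.

## 1 Introduction

A lender who wants the seven-year default rate of two-year-old loans faces two difficulties: few defaults have occurred, and it is unclear how quickly the others will follow. Yin et al. (2026) treat these separately. Their Theorem 2 pools a window of cohorts whose maturities are known, and their Corollary 3 adds an error floor when the maturities are misstated. Their Theorem 7 considers one cohort of unknown speed, and shows that in their Weibull example it needs 58 times as much data as a cohort of known speed.

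The natural next step is to obtain those data by pooling. Suppose that many young cohorts, such as the loans of different branches, have the same horizon rate but different speeds. This is also the null hypothesis of a drift detector that should ignore changes in timing. With $N$ cohorts of $D$ expected events each, one might hope for the relative variance $I/(ND)$. We determine when this hope is justified, up to constants, and how badly it fails otherwise.

The speeds are incidental parameters in the sense of Neyman and Scott (1948). General theory reduces root-$N$ estimation to finding moment conditions that hold for every value of such parameters (Amari and Kawanabe, 1997; Bonhomme, 2012). Whether any exist depends on the model. In binary panels the answer changes between two and three periods (Chamberlain, 2010; Davezies et al., 2023), and approximate conditions can replace missing ones (Dhaene and Weidner, 2023). We know of no earlier work that settles their existence, or their cost, for a rate beyond the end of follow-up.

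**Contributions.** Unless stated otherwise, timing is Weibull with known shape and event ages are exact.

- **Cohorts of more than $h$ units can be pooled without learning any speed** (Section 3). An exact identity gives an adaptive window rule whose error bound does not involve the speeds (Theorem 2).
- **The threshold is sharp** (Section 4). With $n\le h$ units per cohort, all followed to age $A$, root-$N$ estimation is impossible. For unbounded speeds, fixed $n\ge2$ and large $h$, the minimax exponent has order $1/\log h$ (Theorem 3). For bounded speeds, the threshold extends to generalised-gamma timing, apart from the boundary case (Proposition 4).
- **Few events per cohort make the inflation exponential** (Section 5). In the Poisson model of Yin et al., as $N\to\infty$, we raise the lower bound from a power of inverse maturity to an exponential. An explicit estimator matches the leading constant in the exponent as maturity tends to zero (Theorem 5).

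All proofs are in the appendix.

## 2 Setup

We use the level-and-speed model of Yin et al. on the mixture-cure scale. A unit in a cohort with level $\theta\le1$ and speed $s>0$ has its event by age $a$ with probability $\theta\{1-e^{-(sa)^\gamma}\}$. Units with a competing exit count as units without an event. Our lower bounds hold already when there are no such exits.

**A change of clock.** Measure age by $y=(a/A)^\gamma$. Follow-up then ends at $1$ and the horizon is $h=(H/A)^\gamma>1$. Write $\lambda=(sA)^\gamma$ and $x=\lambda h$; either one indexes the speed. A unit's event age $Y$, infinite if there is no event, has density $be^{-\lambda y}$ with $b=\theta\lambda$. The horizon rate $p$ and the maturity $m$ are

$$
p=b\,w(\lambda)=\theta(1-e^{-x}),\qquad w(\lambda)=\int_0^h e^{-\lambda y}\,dy,\qquad m=\frac{1-e^{-\lambda}}{1-e^{-x}} .
$$

**Two sampling models.** In the *fixed-size model*, a cohort has $n$ independent units, and we see the event ages that are at most 1. In the *Poisson model*, those ages form a Poisson process on $[0,1]$ with intensity $nbe^{-\lambda y}$. In both, cohorts are independent and a cohort has $D=npm$ expected events so far.

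Let $\mu_t$ and $v_t$ be the mean and variance of the density proportional to $e^{-\lambda y}$ on $[0,t]$. On this clock, the speed inflation factor of Yin et al. is

$$
I=1+(\mu_h-\mu_1)^2/v_1 .
$$

If $x$ is fixed and $h\to\infty$, then $m\asymp1/h$ and $I\asymp h^2$. Their example has $\gamma=1.5$, a median event age of 5 years, $A=2$ and $H=7$. This gives $h\approx6.548$, $\lambda\approx0.1754$, $x\approx1.148$ and $I\approx58$.

**The pooled problem.** Let $N$ cohorts, all followed to age $A$, share a rate $p$ in $\mathcal P=[p_-,p_+]$. Their speeds $x_1,\dots,x_N$ are arbitrary points of a nondegenerate interval $\mathcal X\subset[x_-,\infty)$. We assume $0<p_-<p_+<1-e^{-x_-}$, so that every level is below 1. The minimax risk is

$$
R_N=\inf_{\hat p}\ \sup_{p\in\mathcal P,\ x_1,\dots,x_N\in\mathcal X}\ \mathbb E(\hat p-p)^2 .
$$

*Root-$N$ estimation* means $R_N=O(1/N)$.

## 3 Large enough cohorts can be pooled without learning any speed

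Can a window be corrected for maturity when every maturity in it is unknown? The Cape Cod estimator (Stanard, 1985) divides events by a sum of known maturities. We replace its numerator and denominator by statistics $U$ and $V$ that satisfy $\mathbb EU=p\,\mathbb EV$ at every speed.

Let $B_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$. For integers $k\ge\lfloor h\rfloor$ and $0<t<k+1$, define

$$
\tau_k=\frac{k+1-h}{2}>0,\qquad \psi_k=B_k\mathbf 1_{[0,\tau_k]},\qquad u_k(t)=\frac{1}{B_{k+1}(t)}\int_0^h\psi_k(t-y)\,dy .
$$

**Lemma 1 (A speed-free identity).** *We have $0\le u_k\le\min\{\lceil h\rceil,\lceil\tau_k\rceil\}$ and, for every $\lambda$,*

$$
\int_0^{k+1}u_k(t)B_{k+1}(t)e^{-\lambda t}\,dt=w(\lambda)\int_0^{\tau_k}B_k(t)e^{-\lambda t}\,dt .
$$

Now let $n>h$ and $k=\lfloor h\rfloor$. Take $n_0=\lfloor n/(k+1)\rfloor$ disjoint blocks of $k+1$ units from each cohort. In each block put

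$$
V=\mathbf 1\{Y_1+\dots+Y_k\le\tau_k\},\qquad U=u_k(Y_1+\dots+Y_{k+1})\,\mathbf 1\{Y_1,\dots,Y_{k+1}\le1\}.
$$

Both are observable and lie in $[0,1]$, because $\tau_k\le1/2$. Let $\hat p_\ell$ be $\sum U/\sum V$ over the blocks of cohorts $1,\dots,\ell$. Throughout, such ratios are projected onto $[0,1]$ and set to 0 if the denominator vanishes.

**Theorem 2 (Speed-free windows).** *In the fixed-size model, let $n>h$. Let cohorts $j=1,\dots,N$ be followed at least to age $A$, with arbitrary speeds and with rates $p_j\ge p_-$ satisfying $|p_j-p_{j+1}|\le\delta$. Put $v=(p_-\tau_k/h)^k/k!$.*

*(i) Every block of cohort $j$ has $\mathbb EU=p_j\,\mathbb EV$ and $\mathbb EV\ge v$.*

*(ii) In the pooled problem, $R_N\le9/(v^2n_0N)$.*

*(iii) Let $\hat\ell$ be chosen by Lepski's rule with radii $r_\ell=3v^{-1}\sqrt{\log(4N/\alpha)/(n_0\ell)}$. The rule does not use $\delta$, and with probability at least $1-\alpha$,*

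$$
|\hat p_{\hat\ell}-p_1|\le9\min_{\ell\le N}\{\delta(\ell-1)+r_\ell\}.
$$

*In words:* no observed event age reaches the horizon, but a sum of more than $h$ of them can. The likelihood depends on event ages only through their number and their sum, so this is enough. The bound has no term for misstated maturities. In the example, seven units per cohort suffice.

Conditioning on a sum of lifetimes is the classical route to unbiased estimates of exponential reliability (Pugh, 1963). Here the lifetimes beyond 1 are never seen, and the restriction to sums below $\tau_k$ keeps the whole identity within the observable range. The selection of the window is standard (Lepski, 1991).

## 4 Smaller cohorts lose the root-$N$ rate

Could a better identity work with fewer units? The next result excludes this for every estimator.

**Theorem 3 (The price of small cohorts).** *Consider the pooled problem in the fixed-size model.*

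*(i) If $n\le h$, then $NR_N\to\infty$, however short the interval $\mathcal X$.*

*(ii) If $n<h$ and $\mathcal X=[x_-,\infty)$, there are $c>0$ and $\kappa<1$ such that $R_N\ge cN^{-\kappa}$ for all $N$.*

*(iii) Let $n\ge2$ and $\mathcal X=[x_-,\infty)$. There are positive constants $c,C,h_0$, depending only on $n,x_-,p_-,p_+$, such that for all $h\ge h_0$ and all $N\ge1$,*

$$
c\,N^{-C/\log h}\le R_N\le C\,N^{-c/\log h}.
$$

*In words:* in the example, seven units per cohort give the root-$N$ rate and six do not. Part (iii) holds at every sample size. For fixed $n$, the formula $I/(ND)$ would suggest that the error vanishes once $N\gg h^3$. With unbounded speeds it vanishes, as $h\to\infty$, only if $\log N/\log h\to\infty$. No fixed power of $h$ is enough.

The obstruction comes from the finite horizon. Take $V=(1-2Y_1)\mathbf 1\{Y_1\le1\}$ and $U=(1-Y_1-Y_2)_+$. If $\hat f$ is the Laplace transform of $t(1-t)$ on $[0,1]$, then $\mathbb EV=b\lambda\hat f(\lambda)>0$ and $\mathbb EU=b^2\hat f(\lambda)=\theta\,\mathbb EV$. So the *eventual* rate $\theta$ has a speed-free identity with two units, whatever the follow-up.

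*What was known and what is new.* A mixture of our event densities is completely monotone. Brown and Grabovsky (2024) show that extrapolating such a function from $[0,1]$ to $h$ has stability exponent $(2/\pi)\arcsin(1/h)$, which is of order $1/h$. Part (iii) shows that pairs sharing a speed, with a common horizon rate, achieve the much larger order $1/\log h$, and that no fixed cohort size improves this order. The upper bound uses a rational approximation of Cody et al. (1969). The lower bound belongs to the tradition of moment-matching priors (Lepski et al., 1999), but must match the joint laws of all $n$ units at once.

### 4.1 The threshold follows the timing curve

The generalised-gamma family, which Yin et al. fit in their experiments, has the same kind of threshold.

**Proposition 4 (Other timing curves).** *Consider the pooled fixed-size problem with a known timing density. Let the speeds lie in a compact nondegenerate interval on which every rate in $\mathcal P$ has level below 1.*

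*(i) For a density proportional to $u^{\gamma-1}e^{-u^\rho}$, we have $R_N=O(1/N)$ if $n>(H/A)^\rho$, and $NR_N\to\infty$ if $n<(H/A)^\rho$.*

*(ii) For a log-normal density, $R_N=O(1/N)$ whenever $n\ge2$.*

## 5 With few events per cohort, the inflation factor is exponential

Cohorts often have many units but few events. Root-$N$ estimation is then possible, but at what variance?

Work in the Poisson model and fix a point $(p,x)$ with $\theta<1$. Let $R_N(r)$ be the minimax risk for $\mathcal P=[p-r,p+r]$ and $\mathcal X=[x-r,x+r]$. Define the lower and upper *pooled inflation factors*

$$
I_*=\lim_{r\downarrow0}\liminf_{N\to\infty}\frac{ND\,R_N(r)}{p^2},\qquad I^*=\lim_{r\downarrow0}\limsup_{N\to\infty}\frac{ND\,R_N(r)}{p^2}.
$$

A lower bound on $I_*$ applies to every $r>0$. For cohorts known to share one speed, the corresponding factor is $I$.

For a cohort with $k$ events whose ages sum to $T$, let $Z=k-2T$. The estimator is $\sum U/(n\sum V)$, with one pair per cohort:

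$$
V=\mathbf 1\{Z\ge h-1\},\qquad U=k\,u_{k-1}(T)\,\mathbf 1\{k>h\}. \tag{1}
$$

Write $w=w(\lambda)$, $\Pi=\mathbb P(Z\ge h-1)$, and

$$
\sigma(\xi)=\frac{\sinh\xi}{\xi}-1,\qquad \Phi=\max_{\xi>0}\{h\xi-D\sigma(\xi)\}.
$$

**Theorem 5 (The pooled inflation factor).** *In the Poisson model:*

*(i) Let $\xi>0$ and $\Omega=e^{(h-1/2)\xi-x}$. If $w\xi>2e^{\xi/2}$ and $\Omega>64w\xi$, then*

$$
I_*\ge\frac{D\,\Omega}{64\,w\xi}\exp\{-De^{\lambda/2}\sigma(\xi)\}.
$$

*(ii) The estimator based on (1) gives*

$$
I^*\le\frac{D+m\lceil h\rceil\{1+2D+\log(1/\Pi)\}}{\Pi}.
$$

*(iii) Fix $x$, and let $h\to\infty$ with $D=D(h)\ge1$. If $\liminf D/h^2>0$, then $I^*=O(I)$. If $D/h^2\to0$, then $\Phi\to\infty$, $I_*/I\to\infty$, and*

$$
\log(I_*/D)\sim\log(I^*/D)\sim\Phi .
$$

Expanding $\sigma$ at zero and at infinity gives

$$
\Phi\sim\frac{3h^2}{2D}\quad(h\ll D\ll h^2),\qquad\qquad \Phi\sim h\log\frac hD\quad(1\le D\ll h).
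$$

*In words:* pooling attains the order of the single-cohort factor exactly when $D\gtrsim I$, that is, when each cohort's own variance bound $I/D$ is already of constant order or less. For smaller cohorts, the variance per cohort is, on the logarithmic scale, the reciprocal of the probability that $Z$ reaches $h-1$.

In the example $w\approx3.894$. With $D=1$ and $\xi=4$, both conditions of part (i) hold, and $I_*>e^{16.68}/997>17{,}000$.

*What was known and what is new.* Describing statistics with constant mean through the zeros of their Laplace transforms goes back to Wijsman (1958) and Linnik (1968). We make this quantitative. A maximum-principle argument turns the complex solutions of "same horizon rate" into a variance bound, and the estimator (1) shows that its exponent is right.

## 6 Discussion

**Why the size of a cohort matters.** The horizon rate contains the factor $e^{-\lambda h}$, which shifts the sum of event ages by $h$. An identity valid at all speeds must therefore compare sums that lie $h$ apart. With at most $h$ units there is no room for this. With few events there is room, but only far in the tails of the distribution.

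**Limitations.** The upper bounds need a known timing shape and exact event ages. The constants in Theorem 2 are large, so it establishes what is possible and is not a practical recommendation. The lower bounds concern cohorts that are all young; mature cohorts known to have the same rate would remove the difficulty. Theorem 5 lets $N\to\infty$ first and does not say how large $N$ must be. With moderate $N$ and a narrow range of speeds, a slightly biased estimator may do far better. Theorem 3(ii) and (iii) hold for every $N$, but use unbounded speeds.

**Outlook.** Two constants remain open: the exact exponent below the threshold, and the limit of the pooled factor relative to $I$ when $D/h^2$ converges to a positive number.

## Appendix A. Proofs

### A.1 Lemma 1 and Theorem 2

*Lemma 1.* The numerator of $u_k$ is $\psi_k*\mathbf 1_{[0,h]}$. It is supported on $[0,h+\tau_k]=[0,k+1-\tau_k]$, so the identity is the convolution rule for Laplace transforms.

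For $t$ in this support, put $t'=\min(t,\tau_k)$. The numerator integrates $B_k$ over an interval that ends at $t'$ and has length at most $\min(h,\tau_k)$. Since $\tau_k<k/2$, the density $B_k$ is nondecreasing up to $t'$. The numerator is therefore at most $\lceil\min(h,\tau_k)\rceil$ times

$$
\int_{t'-1}^{t'}B_k=B_{k+1}(t')\le B_{k+1}(t).
$$

The last step uses the symmetry and unimodality of $B_{k+1}$. ∎

*A bound for ratios.* Let $(U_i,V_i)$ be independent pairs with $\mathbb EV_i\ge v>0$ and $\bar p=\sum\mathbb EU_i/\sum\mathbb EV_i\in[0,1]$. The projected ratio $\hat p$ satisfies $|\hat p-\bar p|\le1$ and $|\hat p-\bar p|\,|\sum V_i|\le|\sum(U_i-\bar pV_i)|$. Hence

$$
|\hat p-\bar p|\sum\mathbb EV_i\le\Big|\sum(U_i-\bar pV_i)\Big|+\Big|\sum(V_i-\mathbb EV_i)\Big|. \tag{2}
$$

Both sums on the right have mean zero. For $N'$ pairs with $|U_i|,|V_i|\le M$, it follows that

$$
\{\mathbb E(\hat p-\bar p)^2\}^{1/2}\le\frac{3M}{v\sqrt{N'}} . \tag{3}
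$$

*Theorem 2.* On the event that $i$ given units all have observed events, the sum of their ages has density $b^iB_i(t)e^{-\lambda t}$. Lemma 1 gives $\mathbb EU=bw(\lambda)\,\mathbb EV=p_j\,\mathbb EV$.

Given $Y\le h$, the age $Y$ has a decreasing density, so it is stochastically smaller than a uniform variable on $[0,h]$. Thus $\mathbb EV\ge p_j^k(\tau_k/h)^k/k!\ge v$. This proves (i), and (3) gives (ii).

For a window of length $\ell$, $\bar p$ is a convex combination of $p_1,\dots,p_\ell$. Put $L=\log(4N/\alpha)$. By Hoeffding's inequality, the two terms on the right of (2) are at most $\sqrt{2n_0\ell L}$ and $\sqrt{n_0\ell L/2}$, except with probability $4e^{-L}$. So with probability at least $1-\alpha$,

$$
|\hat p_\ell-p_1|\le\delta(\ell-1)+r_\ell\quad\text{for all }\ell\le N.
$$

The rule takes the largest $\ell$ with $|\hat p_\ell-\hat p_i|\le2(r_\ell+r_i)$ for all $i<\ell$. Let $\ell_*$ be the largest $\ell\le N$ with $\delta(\ell-1)\le r_\ell$. On the event above, $\hat\ell\ge\ell_*$, and the error is at most $6r_{\ell_*}$. For $\ell\le\ell_*$ we have $r_\ell\ge r_{\ell_*}$. For $\ell>\ell_*$ we have $\delta(\ell-1)>r_{\ell_*+1}\ge r_{\ell_*}/\sqrt2$. Since $6\sqrt2<9$, part (iii) follows. ∎

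### A.2 An information bound and Theorem 3(i)

The following projection argument is standard for mixture models. Fix $p$ in the interior of $\mathcal P$, and let $Q$ be uniform on a compact nondegenerate interval of admissible values of $\lambda$. Write $P_\lambda$ for the law of one cohort, $P_Q=\int P_\lambda\,dQ$, and $S_\lambda$ for the score of $\log p$ at fixed $\lambda$. With $k$ the number of events, both sampling models satisfy

$$
|S_\lambda|\le C(1+k),\qquad dP_\lambda/dP_{\lambda'}\le e^{C|\lambda-\lambda'|(1+k)} . \tag{4}
$$

**Lemma 6.** *There is a statistic $\varphi\in L^2(P_Q)$ with $\mathbb E_\lambda\varphi=0$ throughout the interval, such that*

$$
J:=\mathbb E_Q\varphi^2=\int\mathbb E_\lambda[\varphi S_\lambda]\,dQ,\qquad \liminf_{N\to\infty}NR_N\ge p^2/J .
$$

*The last bound is $\infty$ if $J=0$.*

*Proof.* Draw $\lambda$ from $Q$ and let $S=\mathbb E[S_\lambda\mid\text{data}]$. For bounded $f$ with $\int f\,dQ=0$, consider the rate $pe^t$ and independent speeds drawn from $(1-tf)Q$. At $t=0$ this path has score $S-\mathbb E[f(\lambda)\mid\text{data}]$. Its Fisher information $i_f(t)$ is continuous, by (4) and dominated convergence.

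For a smooth prior on $t$ supported near zero, the van Trees inequality (Gill and Levit, 1995) gives

$$
R_N\ge\frac{(\mathbb E\,pe^t)^2}{N\,\mathbb E\,i_f(t)+i_{\rm prior}} .
$$

Let $N\to\infty$ and then shrink the prior. This yields $\liminf NR_N\ge p^2/i_f(0)$.

Let $\varphi$ be the projection of $S$ onto the orthogonal complement of all the variables $\mathbb E[f(\lambda)\mid\text{data}]$. Then $\inf_f i_f(0)=J=\mathbb E_Q[\varphi S]$. Orthogonality makes $\mathbb E_\lambda\varphi$ constant $Q$-almost everywhere, and the constant is $\mathbb E_Q\varphi=0$. By (4) and Cauchy–Schwarz, $\mathbb E_\lambda\varphi$ is continuous in $\lambda$, so it vanishes everywhere on the interval. ∎

*Theorem 3(i).* When $j$ specified units have events with total age $T$, the likelihood is

$$
b^je^{-\lambda T}\Big(1-b\int_0^1e^{-\lambda y}dy\Big)^{n-j}.
$$

Expanding the last factor shows that, for any admissible $(b,\lambda)$, the mean of $\varphi$ is $\sum_{k=0}^nb^kL_k(\lambda)$. Here $L_0$ is a constant, and for $k\ge1$, $L_k$ is the Laplace transform of an integrable function $f_k$ on $[0,k]$. By Lemma 6,

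$$
\sum_{k=0}^np^kL_k(\lambda)\,w(\lambda)^{-k}=0 \tag{5}
$$

on an interval, and hence as an identity of meromorphic functions.

Suppose some $L_k$ is not identically zero, and take the largest such $k$. By (5), $k\ge1$. Multiplying (5) by $w^k$ shows that $L_k$ vanishes at the zeros $2\pi\mathrm ij/h$ of $w$, for all integers $j\ne0$. Since $k\le h$, we may extend $f_k$ by zero to $[0,h]$. All its nonconstant Fourier coefficients there vanish, so it equals a constant $c\ne0$ almost everywhere on $[0,h]$.

This forces $k=h\ge2$ and $L_k=cw$. Multiplying (5) by $w^{k-1}$ now gives $L_{k-1}=-cp$ at all the same zeros. That contradicts the Riemann–Lebesgue lemma.

So every $L_k$ vanishes, and $\varphi$ has mean zero at every rate. Differentiating in $\log p$ gives $\mathbb E_\lambda[\varphi S_\lambda]=0$. Hence $J=0$. ∎

### A.3 The lower bounds in Theorem 3(ii) and (iii)

In this subsection time is $t=y/h$. The event density is $\theta xe^{-xt}$, observed on $[0,1/h]$. Put $\varepsilon=n/h<1$ and choose $\varrho\in(\varepsilon/2,1/2)$. The discs

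$$
E_i=\{\tau\in\mathbb C:|\tau-i-\varepsilon/2|\le\varrho\},\qquad i=0,\dots,n,
$$

are disjoint.

**Lemma 7.** *Let $0<\eta\le1$, $0<q<1$ and $r,B\ge1$, with $r$ an integer. Suppose there are real polynomials $P_j^+,P_j^-$ $(1\le j\le n)$ of degree at most $r$, with absolute coefficients summing to at most $B$, such that*

$$
|P_j^\pm(e^{\mp\eta\tau})-\mathbf 1\{i=j\}|\le q\quad\text{on }E_i,\qquad 0\le i\le n .
$$

*Then for every integer $d\ge1$ there are two distributions of speeds on $[x_-,\infty)$ with the following property. At the rates $p_+$ and $(1-\Delta)p_+\in\mathcal P$, where $\Delta=\Delta_0\beta^{-d}$, the resulting laws $P,\tilde P$ of one cohort satisfy*

$$
\chi^2(\tilde P,P)\le C\Delta^2(\varrho-\varepsilon/2)^{-2n}\big(16\,q\,e^{4(n+1)r\eta}\big)^{2d}.
$$

*The constants $\beta>1$, $\Delta_0>0$ and $C$ depend only on $n,r,B,x_-,p_-,p_+$.*

*Proof.* **Sharpening the polynomials.** Let

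$$
\mathcal A(u)=\sum_{i=d}^{2d-1}\binom{2d-1}{i}u^i(1-u)^{2d-1-i}.
$$

Then $\mathcal A(u)+\mathcal A(1-u)=1$, and $|\mathcal A(u)|\le(8q)^d$ for complex $|u|\le q$. So $\chi_j^\pm(\tau)=\mathcal A(P_j^\pm(e^{\mp\eta\tau}))$ is within $(8q)^d$ of $\mathbf 1\{i=j\}$ on $E_i$. As a polynomial in $e^{\mp\eta\tau}$, it has degree at most $2dr$ and absolute coefficients summing to at most $(3B)^{2d}$.

**Two measures.** Let $\nu$ be counting measure on the lattice $\{x_-+i\eta:0\le i\le4dr\}$, with largest point $\bar x$. For each lattice point $x$, write $z=e^{-x}$ and $\tilde z=z+\Delta(1-z)$. Define

$$
\Psi(\tau)=\sum_xe^{-x\tau}\Big[1+\sum_{j=1}^n\{(\tilde z/z)^j-1\}\chi_j^\pm(\tau)\Big],
$$

using the sign $+$ at the points with $i\le2dr$ and $-$ at the others. With this choice every exponent stays on the lattice. Thus $\Psi$ is the Laplace transform of a signed measure $\tilde\nu$ on the lattice.

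Since $|(\tilde z/z)^j-1|\le n\Delta e^{n\bar x}$,

$$
\|\tilde\nu-\nu\|_1\le(4dr+1)\,n^2\Delta\,e^{n\bar x}(3B)^{2d}.
$$

Take $\beta=2e^{4nr}(3B)^2$. For small enough $\Delta_0$, this norm is at most $1/2$, and also $\Delta\le1/2$ and $(1-\Delta)p_+\ge p_-$. Every atom of $\tilde\nu$ then lies in $[1/2,3/2]$. Use the positive measures

$$
Q=(1-z)^n\nu,\qquad \tilde Q=(1-\Delta)^{-n}(1-z)^n\tilde\nu
$$

with the rates $p_+$ and $(1-\Delta)p_+$, respectively.

**Matching moments.** For $0\le k\le n$ and $0\le t\le\varepsilon$, let $M_k(t)=\int(\theta x)^ke^{-xt}\,dQ$, where $\theta$ is the rate divided by $1-z$. Define $\tilde M_k$ likewise. Expanding $(1-z)^{n-k}$ gives

$$
\tilde M_k(t)=p_+^k(1-\Delta)^{k-n}\sum_{j=0}^{n-k}(-1)^{j+k}\binom{n-k}{j}\Psi^{(k)}(t+j).
$$

In the $j$th term, replace $\Psi$ by $\Psi_j(\tau)=\sum_x(\tilde z/z)^je^{-x\tau}$. Because $1-\tilde z=(1-\Delta)(1-z)$, the result is

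$$
p_+^k(1-\Delta)^{k-n}\sum_xx^k(1-\tilde z)^{n-k}e^{-xt}=M_k(t).
$$

On $E_j$ we have $|\Psi-\Psi_j|\le(4dr+1)n^2\Delta e^{(n+1)\bar x}(8q)^d$. Cauchy's estimate for derivatives therefore gives

$$
|\tilde M_k(t)-M_k(t)|\le Cd\,\mathcal E,\qquad \mathcal E=\Delta(\varrho-\varepsilon/2)^{-n}\big(8qe^{4(n+1)r\eta}\big)^d .
$$

The total masses $M_0(0)$ and $\tilde M_0(0)$ are of order $d$, and $M_k\le Cd^{n+1}$. After $Q$ and $\tilde Q$ are normalised, their moments differ by at most $Cd^n\mathcal E$.

**From moments to laws.** When $j$ specified units have events with total age $t$, the density of $P$, in terms of the normalised moments, is

$$
\sum_{i=0}^{n-j}(-1)^i\binom{n-j}{i}\int_{[0,1/h]^i}M_{j+i}(t+t_1+\dots+t_i)\,dt_1\cdots dt_i .
$$

All arguments lie in $[0,\varepsilon]$, so the two densities differ by at most $Cd^n\mathcal E$. The atom at $x_-$, whose level is below 1, makes the density of $P$ at least $c/d$. The dominating measure has mass $(1+1/h)^n\le2^n$. Thus $\chi^2\le Cd^{2n+1}\mathcal E^2\le C'4^d\mathcal E^2$. ∎

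Draw the $N$ speeds independently from one of the two distributions. If $N\chi^2\le1$, the Kullback–Leibler divergence between the two samples is at most 1. The two-point bound (Tsybakov, 2009, Theorem 2.2) then gives

$$
R_N\ge(\Delta p_+/2)^2/(4e). \tag{6}
$$

*Part (ii).* By Runge's theorem, polynomials in $\tau$ approximate the indicator of each $E_j$ within $1/200$ on $\bigcup_iE_i$. By conjugate symmetry they can be taken real. Let $r$ bound their degrees. Substitute $\pm(1-e^{\mp\eta\tau})/\eta$ for $\tau$; these expressions tend to $\tau$ uniformly on the discs as $\eta\to0$.

For small $\eta$, Lemma 7 therefore applies with $q=1/100$ and $e^{4(n+1)r\eta}\le2$. It gives $\chi^2\le C(2\beta)^{-2d}$. Take the least $d\ge1$ for which this bound is at most $1/N$. Then (6) gives $R_N\ge cN^{-\kappa}$ with $\kappa=\log\beta/\log(2\beta)<1$. ∎

*Lower bound in part (iii).* For $h>2n$, take $\varrho=\varepsilon$, $\eta=1$ and $r=n$. Let $P_j^\pm$ be the Lagrange polynomials for the nodes $e^{\mp i}$, $0\le i\le n$. Then $B$ depends only on $n$, and we can take $q=C/h$. For $d\ge4n$ and $h\ge h_0$,

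$$
\chi^2\le Ch^{2n}(C/h)^{2d}\le h^{-d}.
$$

Apply (6) with $d=\max\{4n,\lceil\log N/\log h\rceil\}$. ∎

### A.4 The upper bound in Theorem 3(iii)

Let $d\ge1$ and $e_d(x)=\sum_{i=0}^dx^i/i!$. We use the bound of Cody et al. (1969),

$$
0\le1/e_d(x)-e^{-x}\le2^{-d}\qquad(x\ge0). \tag{7}
$$

It holds because, for $j>d$, the coefficient of $x^j/j!$ in $e^xe_d(x)$ is $\sum_{i\le d}\binom ji\ge2^d$.

Let $f(t)=t^d(1-t)^d$ on $[0,1]$, with Laplace transform $\hat f$. Take two units from each cohort, put $T=Y_1+Y_2$, and define

$$
V=\mathbf 1\{Y_1\le1\}\sum_{i=0}^d\frac{h^i}{i!}f^{(i)}(Y_1),\qquad U=\frac{\mathbf 1\{T\le1\}}{T}\sum_{i=1}^d\frac{h^i}{i!}f^{(i-1)}(T).
$$

For $i\le d$, integration by parts shows that $f^{(i)}$ has transform $\lambda^i\hat f$. On $[0,1]$, $T$ has density $b^2te^{-\lambda t}$. Hence

$$
\mathbb EV=b\,e_d(x)\hat f(\lambda),\qquad \mathbb EU=\theta\{1-1/e_d(x)\}\,\mathbb EV .
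$$

By (7), $\mathbb EU/\mathbb EV$ lies in $[0,1]$ and within $2^{-d}$ of $p$.

Cauchy's estimate on circles of radius 1 gives $|f^{(i)}|\le3^di!$ on $[0,1]$. Since $f^{(i-1)}(0)=0$ for $1\le i\le d$, it follows that $|U|,|V|\le(d+1)(3h)^d\le(6h)^d$.

Next, $b\ge p_-\max(\lambda,1/h)$ and $e_d(x)\ge\max(1,\lambda^d/d!)$. With $a=\min(1/2,d/\lambda)$, integration over $[0,a]$ gives $\hat f(\lambda)\ge(2e)^{-d}a^{d+1}/(d+1)$. Treating $\lambda\le2d$ and $\lambda>2d$ separately, we obtain $\mathbb EV\ge p_-/(50^dh)$ at every speed.

For $h\ge900/p_-$, (3) now gives

$$
R_N^{1/2}\le2^{-d}+h^{3d}/\sqrt N .
$$

With $d=\lfloor\log N/(8\log h)\rfloor$ we get $R_N^{1/2}\le2^{1-d}$, which is trivially true if $d=0$. ∎

### A.5 Proposition 4

*(i)* Use the clock $y=(a/A)^\rho$, with $h=(H/A)^\rho$ and $\alpha=\gamma/\rho$. The event density is $by^{\alpha-1}e^{-\lambda y}$, and $p=bw(\lambda)$ with $w(\lambda)=\int_0^hy^{\alpha-1}e^{-\lambda y}dy$.

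Let $n>h$ and $k=\lfloor h\rfloor$. Take $B_k$ to be the $k$-fold convolution of $y^{\alpha-1}\mathbf 1_{(0,1)}$, and insert the weight $y^{\alpha-1}$ in the numerator of $u_k$. The convolution identity of Lemma 1 is unchanged. The numerator is at most the $(k+1)$-fold convolution of $y^{\alpha-1}\mathbf 1_{(0,\infty)}$, a multiple of $t^{(k+1)\alpha-1}$ that equals $B_{k+1}$ on $(0,1]$. On $[1,k+1-\tau_k]$, $B_{k+1}$ is bounded away from zero. So $u_k$ is bounded. By compactness $\mathbb EV$ is bounded below, and (3) applies.

Now let $n<h$. Lemma 6 and (5) hold as before, so the highest nonzero $L_k$ vanishes at every zero of $w$. These zeros are simple, because $\lambda w'+\alpha w=h^\alpha e^{-\lambda h}$. Titchmarsh (1926) proved that if the support of a nonzero integrable function has a convex hull of finite length $l$, then its Laplace transform has $(1+o(1))\,lR/\pi$ zeros in $|\lambda|\le R$. Comparing the zeros of $L_k$ and $w$ gives $k\ge h$, which is impossible. Thus $J=0$.

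*(ii)* Use $y=\log(a/A)$ and $h'=\log(H/A)$. The event density is $b\,\phi(y)e^{-\lambda y}$ for a fixed centred Gaussian density $\phi$, and events with $y\le0$ are observed. Let $F=[-h'-2,-h'-1]$ and

$$
V=\mathbf 1\{Y_1\in F\},\quad U=u(Y_1+Y_2)\mathbf 1\{Y_1,Y_2\le0\},\quad u=\frac{(\phi\mathbf 1_F)*(\phi\mathbf 1_{(-\infty,h']})}{(\phi\mathbf 1_{(-\infty,0]})*(\phi\mathbf 1_{(-\infty,0]})} .
$$

Again $\mathbb EU=p\,\mathbb EV$. The numerator of $u$ vanishes for $t>-1$ and is at most $\phi*\phi$. The denominator is $\phi*\phi$ times the probability that two independent variables with density $\phi$ are both negative, given that their sum is $t$. This probability is bounded below for $t\le-1$. So $u$ is bounded, and (3) applies. ∎

### A.6 Theorem 5

*Part (i).* Apply Lemma 6 to $\mathcal X=[x-r,x+r]$. Take $r$ so small that the two strict conditions on $\xi$ hold throughout this interval. Until the last step, $\lambda$ is any interior point, and $x,w,b,\Omega$ are the values at that point.

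**An entire function.** Define

$$
F(u,z)=\mathbb E_\lambda[\varphi\,u^ke^{zZ/2}],\qquad W(z)=e^{z/2}\,w(\lambda+z)/w .
$$

By (4) and Cauchy–Schwarz, $F$ is entire in $(u,z)$. For $u>0$ and real $z$, it is a positive multiple of the mean of $\varphi$ under the intensity $nbue^{z/2}e^{-(\lambda+z)y}$. That intensity has horizon rate $puW(z)$.

Therefore $F(1/W(z),z)=0$ for small real $z$, and by analytic continuation wherever $W(z)\ne0$. The difference quotient $\{F(1,z)-F(u,z)\}/(1-u)$ is entire. Substituting $u=1/W(z)$ in it shows that the singularities of

$$
g(z)=\frac{F(1,z)}{W(z)-1}
$$

are removable, and that

$$
g(0)=\partial_uF(1,0)=\mathbb E_\lambda[k\varphi]=\mathbb E_\lambda[\varphi S_\lambda].
$$

**The numerator.** Let $a=\operatorname{Re}z$ with $|a|\le\xi$. By (4) and Cauchy–Schwarz, $|F(1,z)|^2\le J\,\mathbb E_\lambda e^{aZ+Cr(1+k)}$. The Poisson exponential formula gives

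$$
(\mathbb E_\lambda e^{aZ}\,\mathbb E_\lambda e^{-aZ})^{1/2}=\exp\Big\{nb\int_0^1e^{-\lambda y}\big[\cosh(a(1-2y))-1\big]dy\Big\}\le e^{nb\,\sigma(\xi)} .
$$

So on the strip $|\operatorname{Re}z|\le\xi$,

$$
|F(1,z)F(1,-z)|\le M:=(1+o(1))\,J\,e^{nb\,\sigma(\xi)},
$$

where $o(1)\to0$ as $r\to0$, uniformly in $\lambda$.

**The denominator.** Explicitly,

$$
1-W(z)=1-\frac{e^{z/2}}{w\cdot(\lambda+z)}+\frac{e^{-x-(h-1/2)z}}{w\cdot(\lambda+z)} . \tag{8}
$$

The assumptions imply $\Omega>128$, and hence $\xi>\lambda$. Choose $t_0\in[\Omega/(8w),\Omega/(4w)]$ with $e^{-\mathrm i(h-1/2)t_0}=\mathrm i$. This is possible because $w\le h$, so the interval is longer than $16/h>2\pi/(h-1/2)$. Note that $t_0\ge\xi$. Consider the rectangle $|\operatorname{Re}z|\le\xi$, $|\operatorname{Im}z|\le t_0$.

- On the right side, $|W(z)|\le W(\xi)\le e^{\xi/2}/(w\xi)\le1/2$. So $|1-W|\ge1/2$.
- On the left side, $|\lambda+z|\le|z|$ and $1+w|z|\le1+\Omega/64+\Omega/4\le\Omega/2$. By (8), $|1-W|\ge\Omega/(2w|z|)$.
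- On the top side, the last term of (8) is a positive multiple of $\mathrm i/(\lambda+z)$, which has positive real part. The middle term has modulus at most $e^{\xi/2}/(wt_0)\le1/2$. So $|1-W|\ge1/2$. The bottom side follows by conjugation.

**The maximum principle.** The function $G(z)=g(z)g(-z)/(2\xi+z)$ is analytic on the rectangle, where $|2\xi+z|\ge|z|$. On the vertical sides, $|G|\le4wM/\Omega$. On the horizontal sides, $|G|\le4M/t_0\le32wM/\Omega$. Hence

$$
(\mathbb E_\lambda[\varphi S_\lambda])^2=2\xi\,G(0)\le(1+o(1))\,J\,\frac{64w\xi}{\Omega}\,e^{nb\,\sigma(\xi)} .
$$

Replacing $w,b,\Omega$ by their values at the centre of the interval changes only the $o(1)$. Take square roots and integrate over $Q$. Since $J=\int\mathbb E_\lambda[\varphi S_\lambda]\,dQ$, we obtain

$$
J\le(1+o(1))\,\frac{64w\xi}{\Omega}\,e^{nb\,\sigma(\xi)} .
$$

Finally, $nb=D\lambda/(1-e^{-\lambda})\le De^{\lambda/2}$. Lemma 6 and $r\downarrow0$ prove (i). ∎

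*Part (ii).* The event $V=1$ means $T\le\tau_k$, and almost surely it requires $k\ge\lfloor h\rfloor$. For $k\ge1$, the joint density of $(k,T)$ is $e^{-D}(nb)^kB_k(t)e^{-\lambda t}/k!$. Applying Lemma 1 term by term gives

$$
\mathbb EU=np\,\Pi,\qquad \mathbb E[kU]=np\,\mathbb E[(k+1)V].
$$

Since $0\le U\le\lceil h\rceil k$,

$$
\operatorname{Var}(U-npV)\le(np)^2\Pi+np\lceil h\rceil\,\Pi\,\mathbb E[k+1\mid V=1].
$$

By Jensen's inequality, $\mathbb E[k\mid V=1]\le\log(\mathbb Ee^k/\Pi)\le2D+\log(1/\Pi)$.

Fix $\epsilon\in(0,1)$. Outside an event whose probability is exponentially small in $N$, uniformly over the parameters, $\sum V\ge(1-\epsilon)\sum\mathbb EV$. There,

$$
|\hat p-p|\le\frac{|\sum(U-npV)|}{n(1-\epsilon)\sum\mathbb EV}.
$$

Elsewhere the error is at most 1. The moments involved are continuous in $(p,x)$. Letting $N\to\infty$ and then $\epsilon,r\to0$ gives

$$
I^*\le D\operatorname{Var}(U-npV)/(np\Pi)^2 .
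$$

Substituting $np=D/m$ proves (ii). ∎

*Part (iii).* With $x$ fixed, $w=h(1-e^{-x})/x$, $\lambda\to0$, and $m\lceil h\rceil$ is bounded. Let $Z_0$ be a sum of a Poisson($D$) number of independent uniform variables on $[-1,1]$. Its cumulant generating function is $D\sigma$. Observed event ages are stochastically smaller than uniform variables on $[0,1]$, so $\Pi\ge\mathbb P(Z_0\ge h)$.

Suppose first that $D\ge c_0h^2$. Random thinning splits each cohort into $l=\lfloor D/(c_0h^2)\rfloor$ independent cohorts with the same rate and speed, each with $D'=D/l\in[c_0h^2,2c_0h^2]$ expected events. The total $ND$ is unchanged, so $I^*$ at $D$ is at most $I^*$ at $D'$. At $D'$, the central limit theorem bounds $\Pi$ away from zero. Part (ii) gives $I^*=O(h^2)=O(I)$.

Now let $D=o(h^2)$, and let $\xi$ be the maximiser in $\Phi$, so that $D\sigma'(\xi)=h$. The power series of $\sigma$ gives $\sigma(\xi)\le\xi\sigma'(\xi)/2$, and $\sigma'(t)\le t$ for $t\le1$. Hence

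$$
h\xi/2\le\Phi\le h\xi,\qquad h\xi\ge\min(h,h^2/D)\to\infty . \tag{9}
$$

**Lower bound.** If $\xi\ge2$, then $\sigma'(\xi)\ge e^\xi/(4\xi)$, so $e^\xi\le4h\xi$ because $D\ge1$. In all cases, therefore, $e^{\xi/2}=o(w\xi)$. Also $\log\Omega\sim h\xi$. So part (i) applies for large $h$. Since $D\sigma(\xi)\le\Phi$, it gives

$$
\log(I_*/D)\ge\Phi-\xi/2-x-(e^{\lambda/2}-1)\Phi-\log(64w\xi)=(1-o(1))\Phi .
$$

By (9), $De^{\Phi/2}/h^2\to\infty$, so $I_*/I\to\infty$.

**Upper bound.** Fix $\epsilon\in(0,1)$ and choose $\xi_1$ with $D\sigma'(\xi_1)=(1+\epsilon)h$. Since $\sigma'$ is convex on $[0,\infty)$ and vanishes at zero, $\xi_1\le(1+\epsilon)\xi$. Under exponential tilting by $\xi_1$, $Z_0$ has mean $(1+\epsilon)h$ and variance

$$
D\sigma''(\xi_1)\le D\{1+\sigma'(\xi_1)\}\le D+2h=o(h^2).
$$

The first inequality uses $\cosh t\le1+|\sinh t|$. By Chebyshev's inequality, the tilted probability of $[h,(1+2\epsilon)h]$ is eventually at least $1/2$. Undoing the tilt and using (9),

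$$
\Pi\ge\tfrac12\exp\{D\sigma(\xi_1)-(1+2\epsilon)h\xi_1\}\ge\tfrac12e^{-(1+8\epsilon)\Phi}.
$$

Part (ii) and $D\ge1$ give $I^*/D\le C\{1+\log(1/\Pi)\}/\Pi$. Since $\epsilon$ is arbitrary, $\log(I^*/D)\le(1+o(1))\Phi$. ∎
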